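# Discrete chi-squared mixtures: a sharp cutoff for the estimation of the mixing probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ independent observations from $\sum_{k\ge0}p_k\chi^2_{2k+1}$, where $p$ is an arbitrary unknown probability vector. The minimax $\ell_1$-risk for $(p_0,\dots,p_K)$ passes from $0$ to its trivial value $1$ at $K=\frac14\log n$, in a window of exact order $(\log n)^{1/3}$. The nonparametric maximum likelihood estimator attains this cutoff. We also obtain the limiting minimax risk for a single $p_k$ with $k\sim c\log n$, the exact minimax constant under a moment bound and, up to $o(1)$ terms in the exponents, the rates near Poisson and geometric mixing distributions.

## 1. Introduction

Let $\Theta$ be the set of probability vectors on $\mathbb N_0$. We call
$$P_p=\sum_{k=0}^\infty p_k\,\chi^2_{2k+1},\qquad p\in\Theta,\tag{1}$$
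a *discrete chi-squared mixture* with *mixing probabilities* $p_k$. We ask how many of these can be recovered from a sample $X_1,\dots,X_n$ from $P_p$. For real $K\ge0$ put $\|u\|_{1,K}=\sum_{k\le K}|u_k|$ and
$$R_n(K)=\inf_T\,\sup_{p\in\Theta}E_p\|T-p\|_{1,K}.$$
Estimators $T$ need not be probability vectors, so $T=0$ shows that $R_n(K)\le1$. Throughout, $L=\log n$.

The classical example of (1) is the noncentral distribution $\chi_1^2(2\theta)$, where $p$ is Poisson with mean $\theta$. Starting from it, Baringhaus and Grübel [1, Sections 5.4 and 5.5] study the full model (1). They prove that the moment estimator of $\sum kp_k$ is asymptotically efficient at every $p$ with positive entries and finite variance. For $p$ itself they obtain strong consistency of the nonparametric maximum likelihood estimator (NPMLE), and they report that large samples were needed in simulations with Poisson and geometric $p$.

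We determine how far this consistency result can be strengthened. Our main theorem implies that
$$R_n\bigl(\tfrac14L+s_nL^{1/3}\bigr)\to\begin{cases}0&\text{if and only if }s_n\to-\infty,\\ 1&\text{if }s_n\to+\infty.\end{cases}\tag{2}$$
Thus, for any fixed accuracy in $(0,1)$, the sample size needed for $p_0,\dots,p_K$ is $\exp(4K+O(K^{1/3}))$. Further, if $\sum k^2p_k\le M$, then the mean of $p$ can be estimated at the rate $n^{-1/2}$, but the minimax $\ell_1$-risk for $p$ is $(16+o(1))M/L^2$.

Slow rates are a familiar feature of mixture problems. Zhang [13] and Roueff and Rydén [9] treat mixing densities for discrete kernels. Rebafka and Roueff [8] consider gamma mixtures in which the shape has a density on a compact interval. We know of no earlier rate or lower bound for (1).

Closest to our work is that of Jana, Polyanskiy and Wu [3] on binomial thinning, which builds on [6] and [7]. Under a mean constraint they find a logarithmic minimax $\ell_1$-rate, up to constant factors. From these papers we take the use of the three-lines theorem between tangent discs, the extremal function $\exp(-t\frac{1+z}{1-z})$, and its regularization by a dilation or by the factor $(1-z)^2$. Remark 8 in [3] notes that the Taylor coefficients of this function stop being exponentially small at the index $t/2$. Their mass, however, is not concentrated there. Our main new ingredient is a modification whose coefficients concentrate within $O(t^{1/3})$ of that index. This leads to the exact constants and to the window.

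In Section 2 we construct indistinguishable mixtures. Section 3 deals with the NPMLE. Section 4 contains the minimax results: the cutoff (Theorem 6), single mixing probabilities (Theorem 8), moment classes (Theorem 9), and the two cases simulated in [1] (Theorem 10). Section 5 lists some open questions. The proofs are collected in an appendix.

## 2. Generating functions and indistinguishable mixtures

We pass to $Y_i=X_i/2$. With respect to $\mu(dy)=y^{-1/2}dy$ on $(0,\infty)$, the $k$th component then has the density
$$g_k(y)=\frac{e^{-y}y^k}{\Gamma(k+1/2)}.$$
For a summable real sequence $u$ let $f_u=\sum u_kg_k$ and $G_u(z)=\sum u_kz^k$. Termwise integration gives
$$G_u(z)=z^{-1/2}\int e^{(1-1/z)y}f_u(y)\,\mu(dy)\tag{3}$$
whenever $a=\Re(1/z)>0$ and $\sum|u_k|a^{-k}<\infty$.

We write $F_k$ for the coefficients of a power series or Fourier series $F$, and $\|F\|_1$ and $\|F\|_{1,K}$ refer to these coefficients. The constant $C$ may change from line to line, and it depends only on parameters that are held fixed.

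Let $D$ be the closed disc with diameter $[0,1]$. The exponential in (3) is bounded for $z\in D\setminus\{0\}$, so this is where the data give direct access to $G_p$. The function
$$w(z)=\frac{1+z}{1-z}$$
maps the unit disc onto the right half-plane, and $D\setminus\{1\}$ onto $\{\Re w\ge1\}$. For $x\ge0$ put
$$J(x)=\sup_{\eta\ge0}(\tanh\eta-x\eta).$$
This function is continuous and convex, with $J(0)=1$ and $J=0$ on $[1,\infty)$. For $0<x\le1$,
$$J(x)=\sqrt{1-x}-x\operatorname{artanh}\sqrt{1-x}=\int_0^{1-x}\operatorname{artanh}\sqrt v\,dv\ \ge\ \tfrac23(1-x)^{3/2}.\tag{4}$$

**Proposition 1.** *Let $t\ge1$ and let $F$ be a power series with $\|F\|_1<\infty$. Suppose that $|F|\le1$ on the unit disc and $|F|\le e^{-t}$ on $D$. Then*
$$|F(z)|\le\exp\bigl(-t\min\{1,\Re w(z)\}\bigr)\quad\text{for }|z|<1,\tag{5}$$
*and, with an absolute constant $C$,*
$$\|F\|_{1,K}\le Ce^{-tJ(2K/t)}\quad\text{for }0\le K\le t/2.$$

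Conversely, functions that are small on $D$ produce mixtures that are hard to distinguish. For $0<\rho<1$ let $b^\rho_k=(1-\rho)\rho^k$, and let $D_\rho$ be the closed disc with diameter $[0,2/(1+\rho)]$. We write $e_0$ for the unit mass at $0$ and $u^\pm$ for the positive and negative parts of $u$.

**Proposition 2.** (a) *If $\sum|u_k|(2/(1+\rho))^k<\infty$ and $|G_u(z)|\le\epsilon|z|$ on $D_\rho$, then*
$$\int\frac{f_u^2}{f_{b^\rho}}\,d\mu\le\frac{2\epsilon^2}{(1-\rho)\sqrt\rho}.$$

(b) *Let $t=\frac12L+L^{1/4}$, $\rho=1-1/t$, $\delta_n=\exp(-L^{1/4})$ and $0<a_n\le1-\delta_n$. For each $n$ let $F$ be a real power series with $\|F\|_1<\infty$ and $|F|\le Ce^{-t}$ on $D$. Define $u$ by*
$$G_u(z)=z\bigl(F(\rho z)-F(\rho)\bigr),\tag{6}$$
*and suppose that $\liminf_n\|u\|_1>0$. Then*
$$p^\pm=\frac{2a_n}{\|u\|_1}u^\pm+\delta_nb^\rho+(1-a_n-\delta_n)e_0$$
*belong to $\Theta$, and the total variation distance between $P_{p^+}^{\otimes n}$ and $P_{p^-}^{\otimes n}$ tends to $0$. Consequently, uniformly over all seminorms $\|\cdot\|$ and estimators $T$,*
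$$\max_{p\in\{p^+,p^-\}}E_p\|T-p\|\ \ge\ (1-o(1))\,a_n\frac{\|u\|}{\|u\|_1}.\tag{7}$$

The vectors $p^\pm$ have positive entries and finite moments of all orders, so they lie in the class covered by the efficiency theorem of [1].

In view of (7), we want the coefficient mass of $F$ to lie as far to the left as Proposition 1 permits. The following function achieves this.

**Proposition 3.** *For $t\ge1$ let $\sigma=t^{1/3}$ and*
$$F(z)=\frac{e^{-tw(z)}}{(1+\sigma w(z))^3}.\tag{8}$$
*Then $F$ satisfies the assumptions of Proposition 1, and the following hold.*

(a) *We have $\|F\|_1\ge1$ and, with an absolute constant $C$,*
$$\sum_{|k-t/2|\ge x\sigma}|F_k|\le C(1+x)^{-1/2}\quad\text{for all }x\ge0.$$

(b) *For fixed $0<x<1$, $\ \|F\|_{1,xt/2}=\exp(-tJ(x)+o(t))$ as $t\to\infty$.*

(c) *As $x\to\infty$,*
$$\liminf_{t\to\infty}\|F\|_{1,(t-x\sigma)/2}\ge\exp\bigl(-(\tfrac23+o(1))x^{3/2}\bigr).$$

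## 3. The NPMLE

Let $\hat p$ be any measurable maximizer of $\sum_i\log f_p(Y_i)$ over all of $\Theta$; for existence see [1, Section 5.5]. Since we make no assumption on the tails of $p$, we measure the error of $f_{\hat p}$ locally, by
$$d_n(u)=\int|f_u(y)|\,e^{-\lambda y}\,\mu(dy),\qquad\lambda=L^{-10}.$$

**Proposition 4.** *There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$ and $p\in\Theta$, we have $d_n(\hat p-p)\le CL^{13/2}n^{-1/2}$ with probability at least $1-1/n$.*

Local rates for NPMLEs that hold uniformly over all mixing distributions are the subject of the recent preprint [5], and we claim no novelty for this principle. We give a direct proof for our kernel. It uses two familiar devices: comparing the estimator with an average of itself and the truth, as in [12], and bounding a derivative by the function itself up to logarithmic factors, as in [4].

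**Theorem 5.** *Let $t=\frac12L-7\log L$. There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$ and $K\ge0$,*
$$\sup_{p\in\Theta}E_p\|\hat p-p\|_{1,K}\le C\exp\Bigl(-tJ\Bigl(\frac{2(K+1)}t\Bigr)\Bigr).$$

## 4. Minimax risks

### 4.1. The cutoff

Let $\underline R(s)$ and $\overline R(s)$ be the lower and the upper limit of $R_n(\frac14L+sL^{1/3})$ as $n\to\infty$.

**Theorem 6.** (a) *If $0<c<1/4$, then $R_n(cL)=n^{-J(4c)/2+o(1)}$.*

(b) *We have $\underline R(s)>0$ for all $s\in\mathbb R$. As $s\to-\infty$,*
$$\log\underline R(s)\sim\log\overline R(s)\sim-\tfrac83|s|^{3/2}.$$

(c) *For $s>0$ we have $\underline R(s)\ge1-Cs^{-1/2}$, with an absolute constant $C$.*

*The upper bounds in* (a) *and* (b) *are attained by the NPMLE.*

**Remark 7.** (a) The theorem and the monotonicity of $R_n$ give (2). The window cannot be narrowed by choosing another centre: if $R_n(K_n)\to0$, then (2) shows that $R_n(K_n+sL^{1/3})\to0$ for every fixed $s$.

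(b) The proof yields explicit $p^+,p^-$ with $\|p^+-p^-\|_1\to2$ that cannot be distinguished from $n$ observations. Both put all but $O(x^{-1/2})+o(1)$ of their mass within $xL^{1/3}$ of $L/4$.

### 4.2. Single mixing probabilities

For a single coordinate the transition is gradual, and we can identify the limit. For $0<\alpha\le\pi$ let $\Psi(\alpha)$ be the supremum of $v_0$ over all real sequences $v=(v_j)_{j\in\mathbb Z}$ such that
$$\|v\|_1\le1\quad\text{and}\quad\hat v(\varphi):=\sum_jv_je^{ij\varphi}=0\ \text{ for }|\varphi|\le\alpha.$$
Then
$$\tfrac12(1-\alpha/\pi)\le\Psi(\alpha)\le\min\{\tfrac12,\,1-\alpha/\pi\}.$$
For the lower bound, take for $\hat v$ the triangle function of height $1$ over $[\alpha,2\pi-\alpha]$. The upper bound follows from $\sum v_j=0$ and $|\hat v|\le1$.

**Theorem 8.** *Let $k_n\in\mathbb N_0$ with $k_n/L\to c\in[0,\infty)$. Put $\alpha=\pi$ if $c\le1/4$, and $\alpha=2\arcsin(1/\sqrt{4c})$ otherwise. Then*
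$$\lim_{n\to\infty}\ \inf_T\,\sup_{p\in\Theta}E_p|T-p_{k_n}|=\Psi(\alpha).$$
*In particular, the limit is $0$ if and only if $c\le1/4$.*

### 4.3. Moment conditions

For $\mathcal U\subset\Theta$ write $R_n(\mathcal U)=\inf_T\sup_{p\in\mathcal U}E_p\|T-p\|_1$.

**Theorem 9.** *Fix $\gamma,M>0$ and let $\mathcal U=\{p\in\Theta:\sum k^\gamma p_k\le M\}$. Then*
$$R_n(\mathcal U)=(1+o(1))\,M\Bigl(\frac4{\log n}\Bigr)^\gamma.$$
*This is attained, for all $\gamma$ and $M$, by the NPMLE with the entries beyond $\frac14L-L^{1/2}$ replaced by $0$. The unmodified NPMLE is within a factor $2+o(1)$.*

### 4.4. Poisson and geometric mixing distributions

For $p^*\in\Theta$ let
$$\mathcal U(p^*)=\{p\in\Theta:\ p_k^*/2\le p_k\le2p^*_k\text{ for all }k\}.$$

**Theorem 10.** (a) *If $p^*$ is Poisson with fixed mean $\theta>0$, then*
$$R_n(\mathcal U(p^*))=n^{-1/2}\,2^{(1/2+o(1))L/\log L}.$$

(b) *Fix $0<\rho<1$. Define $r\in(0,1)$ by $r+1/r=1+1/\rho$, and put $\beta=(\rho+r)/(1+r\rho)$. Then*
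$$R_n(\mathcal U(b^\rho))=n^{-\omega+o(1)},\qquad\omega=\frac{\log\beta}{2\log r}.$$

**Example 11.** The first simulation in [1] has Poisson weights. By part (a), the rate $n^{-1/2}$ is missed there by more than any power of $\log n$, even if every weight is known up to a factor $2$. The second simulation has $\rho=1/2$. Here $r=(3-\sqrt5)/2$ and $\omega=0.156\ldots$

## 5. Summary and outlook

The model (1) allows the uniform recovery of $\frac14\log n$ mixing probabilities, up to a correction on the scale $(\log n)^{1/3}$. The NPMLE reaches this limit without any tuning.

We have not shown that $\underline R=\overline R$, and it would be interesting to find the profile inside the window. We also leave open the constant in Theorem 9 for estimators that must be probability vectors. Finally, the upper bounds in Theorem 10 use series estimators, and we do not know whether the NPMLE attains them.

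## Appendix: Proofs

**Proof of Proposition 1.** The three-lines theorem on the strip $0\le\Re w\le1$, together with the bound on $D$, gives (5). For $z=-e^{-2\eta+i\varphi}$ with $\eta>0$ and $|\varphi|\le\pi$,
$$\Re w(z)=\frac{\sinh2\eta}{\cosh2\eta+\cos\varphi}\ge\Bigl(1+\frac{1-\cos\varphi}{\cosh2\eta+1}\Bigr)\tanh\eta.$$
If $\eta\le1/2$, the right side lies between $\tanh\eta+\eta\varphi^2/C$ and $1$. Cauchy's formula then yields
$$|F_k|\le C(t\eta)^{-1/2}\exp(2\eta k-t\tanh\eta).$$
For $\eta>1/2$ the same bound holds without the factor $(t\eta)^{-1/2}$. Summing the geometric series gives
$$\|F\|_{1,K}\le C\exp(2\eta K-t\tanh\eta)\quad\text{for all }\eta\ge\eta_0:=t^{-1/3}.$$
If $0\le\eta<\eta_0$ and $K\le t/2$, then
$$2\eta K-t\tanh\eta\ \ge\ \eta_0(2K-t)\ \ge\ 2\eta_0K-t\tanh\eta_0-\tfrac13.$$
Hence the bound holds for all $\eta\ge0$, and it remains to minimize over $\eta$. ∎

**Proof of Proposition 2.** (a) The standard bound for the normal tail gives
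$$\sum_{k\ge0}\frac{x^{k-1/2}}{\Gamma(k+1/2)}=\frac1{\sqrt{\pi x}}+e^x\operatorname{erf}\sqrt x\ \ge\ e^x.$$
Therefore $y^{-1/2}f_{b^\rho}(y)\ge(1-\rho)\sqrt\rho\,e^{-(1-\rho)y}$. It thus suffices to show that $\int_0^\infty h^2\,dy\le2\epsilon^2$ for
$$h(y)=y^{-1/2}f_u(y)e^{(1-\rho)y/2}.$$
By (3), the Fourier transform of $h$ at $\xi$ is $z^{1/2}G_u(z)$, where $1/z=(1+\rho)/2+i\xi$. This $z$ lies on the boundary of $D_\rho$. By Plancherel's theorem,
$$\int_0^\infty h^2\,dy\le\frac{\epsilon^2}{2\pi}\int(\tfrac14+\xi^2)^{-3/2}d\xi\le2\epsilon^2.$$

(b) We use Le Cam's two-point bound, see [11, Chapter 2]. If $\Delta$ is the total variation distance between $P_p^{\otimes n}$ and $P_q^{\otimes n}$, then
$$\max\{E_p\|T-p\|,E_q\|T-q\|\}\ge\frac{1-\Delta}2\|p-q\|,\qquad\Delta^2\le n\int\frac{(f_p-f_q)^2}{f_p}\,d\mu.\tag{9}$$
Since $G_u(1)=0$, both $u^+$ and $u^-$ have mass $\|u\|_1/2$, so $p^\pm\in\Theta$. Since $\rho D_\rho\subset D$, part (a) applies with $\epsilon=Ce^{-t}$. As $f_{p^+}\ge\delta_nf_{b^\rho}$, we obtain
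$$\Delta^2\le Cnte^{-2t}/\delta_n=Ct\exp(-L^{1/4})\to0.$$
Now (7) follows from (9). ∎

**Proof of Proposition 3.** (a) The bounds for $|F|$ are clear. Since $w'=(1+w)^2/2$, the derivative $F'$ is bounded in the unit disc. In particular $\|F\|_1<\infty$, and $\|F\|_1\ge F(-1)=1$. From $zw'=(w^2-1)/2$ we get
$$zF'-\frac t2F=\Bigl(-\frac{tw^2}2+\frac{3\sigma(1-w^2)}{2(1+\sigma w)}\Bigr)F.$$
On the unit circle $w=iv$ with $v$ real, and normalized arc length is $dv/(\pi(1+v^2))$. As $t=\sigma^3$ and $\sigma\ge1$, we have there
$$\bigl|zF'-\tfrac t2F\bigr|\le2\sigma(1+\sigma^2v^2)^{-1/2},\qquad|F|\le(1+\sigma^2v^2)^{-1/2}.$$
Parseval's identity gives
$$\sum_k\bigl(\sigma^2+(k-t/2)^2\bigr)F_k^2\le5\sigma.$$
The sum of $(\sigma^2+(k-t/2)^2)^{-1}$ over $|k-t/2|\ge x\sigma$ is at most $C/(\sigma(1+x))$. The Cauchy–Schwarz inequality completes the proof of (a).

(b) We use the tilting argument of large deviation theory. Put $S(K)=\|F\|_{1,K}$. By Proposition 1 and part (a),
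$$S(ty/2)\le Ce^{-tJ(y)}\quad\text{for all }y\ge0,\tag{10}$$
which contains the upper bound. On the other hand, for $\eta>0$,
$$\frac{e^{-t\tanh\eta}}{(1+\sigma\eta)^3}\le F(-e^{-2\eta})\le\sum_k|F_k|e^{-2\eta k}=t\eta\int_0^\infty e^{-t\eta y}S(ty/2)\,dy.\tag{11}$$
Fix $0<\delta<x/2$, and let $x_0=x-\delta$ and $\eta=\operatorname{artanh}\sqrt{1-x_0}$. The convex function $\eta y+J(y)$ attains its minimum $\tanh\eta$ only at $x_0$. By (10), the range $|y-x_0|>\delta$ therefore contributes exponentially less than the left side of (11). The remaining range contributes at most $e^{-t\eta(x_0-\delta)}S(tx/2)$. Hence
$$S(tx/2)\ge\exp\bigl(-tJ(x_0)-t\eta\delta-o(t)\bigr).$$
Now let $\delta\to0$.

(c) Fix $a\ge1$. In (11) take $\eta=a/\sigma$, substitute $y=1-\xi/\sigma^2$ and multiply by $e^{t\eta}$. As $t\to\infty$ this gives
$$\frac{e^{a^3/3+o(1)}}{(1+a)^3}\le\int_{-\infty}^{\sigma^2}ae^{a\xi}\,S\Bigl(\frac{t-\xi\sigma}2\Bigr)d\xi.$$
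By (4) and (10), the integrand is at most $Ca\exp(a\xi-\frac23\xi_+^{3/2})$. This exponent is concave and attains its maximum $a^3/3$ only at $\xi=a^2$.

Fix $0<\delta<1$. Scaling $\xi$ by $a^2$ shows that the range $|\xi-a^2|>\delta a^2$ contributes at most $C_\delta\exp((\frac13-c_\delta)a^3)$, where $c_\delta>0$ and neither constant depends on $a$ or $t$. The remaining range contributes at most $e^{(1+\delta)a^3}S((t-x\sigma)/2)$, where $x=(1-\delta)a^2$. For all large $a$ it follows that
$$\liminf_{t\to\infty}S\Bigl(\frac{t-x\sigma}2\Bigr)\ge\frac{e^{-(2/3+\delta)a^3}}{2(1+a)^3}.$$
Since $\delta$ is arbitrary, this proves (c). ∎

**Proof of Proposition 4.** Let $n$ be large, and put
$$N=L^{12},\quad\ell=L^{-7},\quad\tau=n^{-3},\quad\rho=1-\lambda,\quad h=-\log\rho\le2\lambda.$$
We write $P$ and $\mathbb P_n$ for integration with respect to the law of $Y_1$ and the empirical distribution. Stirling's formula shows that $1/C\le\max_kg_k(y)\le C$ for all $y>0$.

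*Step 1: slow variation.* Let $q\ge0$ with $\|q\|_1\le2$, and let $\phi(v)=\log(f_q(e^v)+\tau)$. The function $\phi(v)+e^v$ is the logarithm of a power series in $e^v$ with nonnegative coefficients, so it is convex. Thus $\phi''\ge-eN$ for $v\le\log N+1$. The oscillation of $\phi$ is at most $CL$. Taylor's formula with the increments $\pm N^{-1/2}$ gives
$$|\phi'(v)|\le CL\sqrt N=C/\ell\quad\text{for }v\le\log N.\tag{12}$$

*Step 2: a local perturbation.* Fix the true $p$. For $p'\in\Theta$ define
$$u=p-p',\qquad q_k=p'_k+\tfrac12\rho^ku_k,\qquad W=f_q+\tau,$$
and put $A(y)=f_u(y)$ and $A_\rho(y)=f_u(\rho y)$. Then $2q_k\ge\max\{p'_k,\rho^kp_k\}\ge\rho^k|u_k|$. Moreover $f_q=f_{p'}+H/2$, where
$$H(y)=\sum_k\rho^ku_kg_k(y)=e^{-\lambda y}A_\rho(y),\qquad|H|\le2f_q.$$
Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$ of the measure $e^{-\lambda y}W^{-1}d\mu$ on $(0,N]$. We claim that
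$$\|A-A_\rho\|\le CL^{-1}(\|A\|+1/n).\tag{13}$$

In the variable $v=\log y$ this measure has a density $\Omega$ of total mass at most $2\sqrt N/\tau$. By (12), $|(\log\Omega)'|\le C/\ell$. The function $\Phi(v)=f_u(e^v)$ is entire. It is bounded by $C$ for $\Re v\le\log N+1$ and $|\Im v|\le\ell$, because
$$|g_k(ye^{i\varphi})|=g_k(y)e^{y(1-\cos\varphi)}.$$

Partition $(-\infty,\log N]$ into intervals $I$ of length $\ell$. Let $Q$ be the Taylor polynomial of $\Phi$ of degree $d=\lceil5L\rceil$ at the midpoint of $I$. On $I$, Cauchy's estimates give $|\Phi-Q|\le C2^{-d}$ and $|\Phi'-Q'|\le Cd2^{-d}/\ell$. Markov's inequality in $L_2$ [2] states that
$$\|Q'\|_{L_2(I)}\le Cd^2\ell^{-1}\|Q\|_{L_2(I)}$$
for all polynomials of degree at most $d$. Since $\Omega$ varies by a bounded factor on each $I$, summation gives
$$\int\Phi'^2\,\Omega\,dv\le Cd^4\ell^{-2}\bigl(\|A\|^2+4^{-d}\sqrt N/\tau\bigr).$$
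As $h\le\ell$, we also have $\|A-A_\rho\|^2\le Ch^2\int\Phi'^2\Omega\,dv$. Since $hd^2/\ell\le C/L$, this proves (13).

*Step 3: the empirical process.* Let $\psi_{p'}=1_{(0,N]}H/W$, so that $|\psi_{p'}|\le2$. By (12), $f_p(y)\le2(f_p(\rho y)+\tau)$ for $y\le N$. Hence, on this range,
$$W(y)\ge\tfrac12e^{-\lambda y}f_p(\rho y)+\tau\ge\tfrac14e^{-\lambda y}f_p(y).$$
It follows that $P\psi_{p'}^2\le4\|A_\rho\|^2$.

For $y\le N$ and $k>8N$ we have $g_k(y)\le Ce^{-k}$. So if two choices of $p'$ differ by at most $n^{-6}$ in each coordinate $k\le8N$, their functions $\psi_{p'}$ differ by at most $1/n$. The class $\{\psi_{p'}\}$ thus has a $1/n$-net in supremum norm with at most $e^{CNL}$ elements.

Put $\epsilon^2=NL/n$. Bernstein's inequality and a union bound show that, with probability at least $1-1/n$,
$$(P-\mathbb P_n)\psi_{p'}\le C(\epsilon\|A_\rho\|+\epsilon^2)\quad\text{for all }p'\in\Theta.\tag{14}$$

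*Step 4: the likelihood.* Now take $p'=\hat p$. Comparing $\hat p$ with $q/\|q\|_1$, and using $1-1/x\le\log x\le x-1$, we get
$$\tfrac12\,\mathbb P_n(H/f_q)\le\mathbb P_n\log(f_q/f_{\hat p})\le\log\|q\|_1\le\tfrac12\int H\,d\mu.$$
Differentiating the log-likelihood at $\hat p$ towards the unit mass at $k$ gives $\mathbb P_n(g_k/f_{\hat p})\le1$ for every $k$. Therefore $f_q(Y_i)\ge f_{\hat p}(Y_i)/2\ge1/(Cn)$ for all $i$. Further, $|H|\le e^{-L^2}|A_\rho|$ on $(N,\infty)$. The truncation at $N$ and the addition of $\tau$ thus cost only $O(n^{-2})$, so that
$$\mathbb P_n\psi_{\hat p}\le\int_0^NH\,d\mu+\frac1n.$$
On the other hand, $f_p-W=A-H/2-\tau$, and hence
$$P\psi_{\hat p}-\int_0^NH\,d\mu\ \ge\ \langle A_\rho,A\rangle-\tfrac12\|A_\rho\|^2-\frac1n=\tfrac12\|A\|^2-\tfrac12\|A-A_\rho\|^2-\frac1n.$$
Together with (13) and (14), these two inequalities give $\|A\|\le C\epsilon$. Finally, by the Cauchy–Schwarz inequality,
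$$d_n(u)\le\|A\|\Bigl(\int_0^NW\,d\mu\Bigr)^{1/2}+2e^{-L^2}\le C\epsilon.\qquad∎$$

**Proof of Theorem 5.** Suppose that
$$\|u\|_1\le1,\qquad d_n(u)\le\tfrac12e^{-t},\tag{15}$$
and put
$$F(z)=z\,G_u\Bigl(\frac z{1+\lambda}\Bigr),\qquad\text{so that }F_{k+1}=(1+\lambda)^{-k}u_k.\tag{16}$$
Then $\|F\|_1\le1$. On $D\setminus\{0\}$ we have $\Re(1/z)\ge1$, so (3) gives $|F|\le\sqrt{1+\lambda}\,d_n(u)\le e^{-t}$ there. Hence Proposition 1 applies to $F$.

We may assume that $K+1\le t/2$, as the assertion is trivial otherwise. For large $n$, Proposition 4 shows that $u=(\hat p-p)/2$ satisfies (15) with probability at least $1-1/n$. In that case $\|\hat p-p\|_{1,K}\le4\|F\|_{1,K+1}$, and Proposition 1 gives the bound. The exceptional event contributes at most $2/n$, which is absorbed because $J\le1$. ∎

**Proof of Theorem 6.** Theorem 5 gives the upper bound in (a). For $K=\frac14L+sL^{1/3}$ with $s<0$, and $t$ as in that theorem,
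$$1-2(K+1)/t\sim4|s|L^{-2/3}.$$
By (4), the upper limit of the maximal risk of $\hat p$ is therefore at most $C\exp(-\frac83|s|^{3/2})$.

For the lower bounds, apply Proposition 2(b) to the function (8), now with $t=\frac12L+L^{1/4}$ and $a_n=1-\delta_n$. By (6), $u_0=0$ and $u_{k+1}=\rho^kF_k$, except for a correction of size at most $e^{-t}$ in $u_1$. Since $\rho^k\ge1/4$ for $k\le t$, Proposition 3(a) shows that $1/C\le\|u\|_1\le C$ for large $n$. Thus (7) yields, for $1\le K\le t$,
$$R_n(K)\ge\frac{\|F\|_{1,K-1}-4e^{-t}}C,\qquad R_n(K)\ge1-o(1)-C\sum_{k>K-1}|F_k|.\tag{17}$$

If $K=cL$, then $2(K-1)/t\to4c$. The first inequality in (17) and Proposition 3(b) complete the proof of (a), because $J$ is continuous and $J(4c)<1$.

If $K=\frac14L+sL^{1/3}$, then $K-1=(t-x_n\sigma)/2$ with $x_n\to-2^{4/3}s$. Note that $\frac23(2^{4/3}|s|)^{3/2}=\frac83|s|^{3/2}$. The first inequality in (17) and Proposition 3(c) therefore give the lower bound in (b). Positivity for all $s$ follows by monotonicity. The second inequality in (17) and Proposition 3(a) give (c). ∎

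**Proof of Theorem 8.** *Upper bound.* Let $t$ be as in Theorem 5. Estimate $p_{k_n}$ by the midpoint of the range of $q_{k_n}$ over the set
$$\{q\in\Theta:\ d_n(q-\hat p)<\tfrac12e^{-t}\}.$$
For large $n$ this set contains $p$ with probability at least $1-1/n$. Half the difference of two of its elements satisfies (15). The risk is thus at most $m_n+1/n$, where $m_n$ is the supremum of $u_{k_n}$ under (15).

Choose $u$ that attains $m_n$ up to $1/n$, define $F$ by (16), and let $H_n(z)=z^{-k_n-1}F(z)$. Along a subsequence, the Laurent coefficients of $H_n$ converge pointwise to a real sequence $v$ with $\|v\|_1\le1$ and $v_0=\limsup m_n$. It remains to show that $\hat v$ vanishes on $(-\alpha,\alpha)$.

Let $\zeta$ be a smooth function with support in $[-\alpha',\alpha']$, where $0<\alpha'<\alpha$. The definition of $\alpha$ gives $1/(1-\cos\alpha')>2c$. Also $(k_n+1)/t\to2c$, and
$$\Re w(e^{-\eta+i\varphi})\ge\frac{\sinh\eta}{\cosh\eta-\cos\alpha'}\quad\text{for }|\varphi|\le\alpha',\ \eta>0.$$
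By (5) there are thus $\delta,\eta_1>0$ such that, for large $n$,
$$|H_n(e^{-\eta+i\varphi})|\le e^{-\delta t\eta}\quad\text{for }|\varphi|\le\alpha',\ 0<\eta\le\eta_1.$$
Put $I_n(\eta)=\int\zeta(\varphi)H_n(e^{-\eta+i\varphi})\,d\varphi$. The Cauchy–Riemann equations and an integration by parts give $|I_n'(\eta)|\le Ce^{-\delta t\eta}$. Hence $|I_n(0)|\le|I_n(\eta_1)|+C/t\to0$.

The Fourier coefficients of $\zeta$ are summable, so $I_n(0)\to\int\zeta\hat v\,d\varphi$ along the subsequence. This integral therefore vanishes for all such $\zeta$, as required.

*Lower bound.* We may assume that $c>1/4$. Let $t$ be as in Proposition 2(b).

Closed arcs are sets of spectral synthesis [10, Chapter 7]: an absolutely convergent Fourier series that vanishes on a closed arc is a $\|\cdot\|_1$-limit of such series that vanish in a neighbourhood of the arc. We may also convolve with a smooth approximate identity and take real parts of the coefficients. So it suffices to bound the limiting risk from below by $v_0$ for each real $v$ with $\|v\|_1=1$ such that $\hat v$ is smooth and has compact support in $(\alpha,2\pi-\alpha)$.

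Let $V(z)=(1-z)^2e^{-tw(z)}$. Then $|V'|\le Ct$ in the unit disc, so $\|V\|_1\le Ct$ by Parseval's identity and the Cauchy–Schwarz inequality. For $z=e^{i\varphi}$ define
$$h(z)=\hat v(\varphi)\,z^{k_n-1}/V(z).$$
This function is smooth and bounded uniformly in $n$, and its Fourier coefficients are real.

Since $w(e^{i\varphi})=i\cot(\varphi/2)$, the coefficient $h_{-j}$, $j\ge1$, is an oscillatory integral with a fixed smooth amplitude and the phase $(k_n-1+j)\varphi+t\cot(\varphi/2)$. On the support of $\hat v$, the derivative of the phase satisfies
$$k_n-1+j-\frac t{1-\cos\varphi}\ge\delta t+j$$
for some $\delta>0$ and all large $n$. Its higher derivatives are $O(t)$. Three integrations by parts give $|h_{-j}|\le C(t+j)^{-3}$.

Let $h_+=\sum_{j\ge0}h_jz^j$ and $F=Vh_+$. Then $\|h-h_+\|_1\le Ct^{-2}$. In particular $|h_+|\le C$ on the unit circle, and hence in the disc. It follows that
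$$|F|\le Ce^{-t}\text{ on }D,\qquad\|F-z^{k_n-1}\hat v\|_1\le\|V\|_1\|h-h_+\|_1\le C/t.$$
Define $u$ by (6). Since $\rho^{k_n}\to e^{-2c}$, the shifted sequences $(u_{k_n+j})_{j\in\mathbb Z}$ converge in $\ell_1$ to $e^{-2c}v$. Thus $u_{k_n}/\|u\|_1\to v_0$, and (7) with $a_n=1-\delta_n$ completes the proof. ∎

**Proof of Theorem 9.** Let $K=\frac14L-L^{1/2}$. By Theorem 5 and (4),
$$E_p\|\hat p-p\|_{1,K}\le C\exp(-L^{1/4})=o(L^{-\gamma}).$$
On $\mathcal U$ we have $\sum_{k>K}p_k\le MK^{-\gamma}$. This gives the upper bound for the truncated estimator. For $\hat p$ itself, use
$$\|\hat p-p\|_1\le2\|\hat p-p\|_{1,K}+2\sum_{k>K}p_k.$$

For the lower bound, take $t$, $\rho$ and $u$ as in the lower bound of Theorem 6, and fix $0<\epsilon<1$. Since $\sup_kk^\gamma\rho^{k-1}\le Ct^\gamma$, Proposition 3(a) shows that
$$\sum_{k>(1+\epsilon)t/2}k^\gamma|u_k|=o(t^\gamma).$$
Hence the probability vectors $2u^\pm/\|u\|_1$ have $\gamma$th moment at most $((1+\epsilon)t/2)^\gamma+o(t^\gamma)$. The term $\delta_nb^\rho$ contributes $O(\delta_nt^\gamma)=o(1)$ to the moment of $p^\pm$. With
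$$a_n=(1-\epsilon)M\bigl((1+\epsilon)t/2\bigr)^{-\gamma}$$
we therefore have $p^\pm\in\mathcal U$ for large $n$, and (7) gives $R_n(\mathcal U)\ge(1-o(1))a_n$. Since $t/2\sim L/4$, it remains to let $\epsilon\to0$. ∎

**Proof of Theorem 10.** Both upper bounds use the same estimator. Suppose that $0<\kappa<1$ and that $G_p(1/\kappa)$ is bounded on the class. By (3),
$$\frac{z^{1/2}}n\sum_{i=1}^ne^{(1-1/z)Y_i}$$
is unbiased for $zG_p(z)$ on $D_\kappa\setminus\{0\}$. Its variance is at most $2\kappa^{-1/2}G_p(1/\kappa)/n$.

Let $B$ be one of the Möbius maps specified below, with $\{|B|=r\}\subset D_\kappa$, and expand $zG_p(z)=\sum_jc_jB(z)^j$. Inserting the unbiased estimator into Cauchy's formula on $\{|B|=r\}$ gives estimators $\hat c_j$ with $E_p|\hat c_j-c_j|\le Cr^{-j}n^{-1/2}$. Estimate $p_k$ by the real part of the coefficient of $z^{k+1}$ in $\sum_{j\le m}\hat c_jB^j$. The $\ell_1$-risk is then at most
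$$Cn^{-1/2}\sum_{j\le m}r^{-j}\|B^j\|_1+\sum_{j>m}|c_j|\,\|B^j\|_1.\tag{18}$$

(a) Fix $r,\delta\in(0,1)$, and take $B(z)=z-1$ and $\kappa=(1-r)/(1+r)$. Then $\|B^j\|_1=2^j$. Since $|G_p(z)|\le2e^{\theta|z|}$, Cauchy's estimate on $|z-1|=j$ gives $|c_j|\le(C/j)^j$. For $m=\lceil(1+\delta)L/(2\log L)\rceil$, the bound (18) is therefore $O(n^{-1/2}(2/r)^m)$. Now let $r\to1$ and $\delta\to0$.

For the lower bound, take
$$m=\Bigl\lfloor\frac{(1-\delta)L}{2\log L}\Bigr\rfloor,\qquad\epsilon=\frac1{m\sqrt n},\qquad G_u(z)=\epsilon(1-z)^m.$$
Then $\|u\|_1=2^m\epsilon=n^{-1/2+o(1)}$, whereas $\min_{k\le m}p^*_k=n^{-(1-\delta)/2+o(1)}$. Hence $p^*+u\in\mathcal U(p^*)$ for large $n$.

The function $f_u/(\epsilon g_0)$ is the Laguerre polynomial of degree $m$ and index $-1/2$, normalized to equal $1$ at $0$. Its squared norm with respect to $g_0\,d\mu$ is $\prod_{j=1}^m\frac{2j}{2j-1}\le2m$. Thus
$$n\int\frac{f_u^2}{f_{p^*}}\,d\mu\le\frac{2e^\theta}m\to0.$$
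By (9), the minimax risk is at least $(\frac12-o(1))2^m\epsilon$. Let $\delta\to0$.

(b) Write $r_\rho$ and $\beta_\rho$ for the numbers in the statement, and put
$$B_\rho(z)=\frac{\rho z-r_\rho}{1-r_\rho\rho z}.$$
This map sends $\{|z|\le1/\rho\}$ onto the closed unit disc. It sends $0$ to $-r_\rho$ and $2/(1+\rho)$ to $r_\rho$, so $D_\rho=\{|B_\rho|\le r_\rho\}$. Its maximal modulus on the unit circle is $|B_\rho(-1)|=\beta_\rho\in(r_\rho,1)$.

For the upper bound, fix $\kappa\in(\rho,1)$ and $\beta'\in(\beta_\kappa,1)$, and use (18) with $B=B_\kappa$ and $r=r_\kappa$. The functions $zG_p(z)$ are uniformly bounded for $|z|\le1/\kappa$, so $|c_j|\le C$. Cauchy's estimate on a circle of radius slightly larger than $1$ gives $\|B^j\|_1\le C\beta'^j$. With $m=\lceil L/(2|\log r_\kappa|)\rceil$, the bound (18) is $O(\beta'^m)$. Letting $\beta'\downarrow\beta_\kappa$ and $\kappa\downarrow\rho$ gives $n^{-\omega+o(1)}$.

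For the lower bound, take $m=\lceil L/(2|\log r_\rho|)\rceil$ and
$$G_u(z)=\epsilon z(1-z)B_\rho(z)^m,$$
where $\epsilon>0$ is small and fixed. Cauchy's estimate on $|z|=1/\rho$ gives $|u_k|\le C\epsilon\rho^k$, so $b^\rho+u\in\mathcal U(b^\rho)$. On $D_\rho$ we have $|G_u(z)|\le\epsilon n^{-1/2}|z|$. Proposition 2(a) therefore shows that
$$n\int\frac{f_u^2}{f_{b^\rho}}\,d\mu\le C\epsilon^2\le\frac14.$$
Finally, $\|u\|_1\ge|G_u(-1)|=2\epsilon\beta_\rho^m\ge n^{-\omega}/C$, and (9) completes the proof. ∎
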